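# Second Domain Derivatives and False Minima in Three-Dimensional Inverse Obstacle Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least squares far field misfit for smooth sound-soft obstacles in $\mathbb R^3$, with one incident plane wave of arbitrary wave number and no point receiver in the forward direction. Every stationary point with non-zero residual is shown to be a saddle of infinite index, unless the obstacle is exceptional in an explicit sense that does not involve the data. Exceptional obstacles form a nowhere dense set, and none is contained in a ball of radius $1/(3k)$. Consequently, from any starlike starting guess, every non-exceptional obstacle at which a second degree trust region iteration accumulates fits the data. If instead all incident directions are used, false strict local minima do occur, even for exact data.

**Keywords:** Inverse obstacle scattering, second domain derivative, local minima, second degree methods

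**AMS subject classification:** 35R30, 49Q10, 65J20

## 1 Introduction

The shape of a scatterer $D$ is commonly recovered from far field data $g$ by treating the equation $F(D)=g$ as a least squares problem for

$$J(D)=\tfrac12\|F(D)-g\|^2. \tag{1.1}$$

The main objection to this approach is that $J$ may have false local minima, that is, local minima with non-zero residual. Iterations are seen to stall at wrong shapes [7], and continuation in frequency is the usual remedy [18].

Hettlich and Rundell [13] showed that the second domain derivative of $F$ is cheap to evaluate, and built a predictor–corrector method on it. In their scattering experiment it avoided an artefact which the Newton iteration failed to remove. Their convergence theory is local, and it needs a nonlinearity condition that they could not verify for scattering. This leaves open what the second derivative can achieve far from the solution. There the Hessian

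$$J''(h,h)=\|F'h\|^2+\operatorname{Re}\big(F''(h,h),F(D)-g\big) \tag{1.2}$$

differs essentially from its Gauß–Newton part, since for oscillating variations $h$ the first term is negligible and the second need not be.

We prove that in three dimensions, with one incident plane wave, the second term destroys false minima. At a smooth sound-soft obstacle which is stationary and has non-zero residual, (1.2) is negative definite on subspaces of arbitrarily large dimension. The wave number and the data are arbitrary, and the obstacle need not be starlike, connected or close to a solution. The data may be given on any aperture, or at finitely many receivers away from the forward direction.

There is one restriction. We exclude *exceptional* obstacles, on which, among other things, every boundary point lies within a quarter wavelength of a multiple or non-isolated zero of the complex function $\partial u/\partial\nu$. Such obstacles are nowhere dense at every wave number. None lies in a ball of radius $1/(3k)$, so in that range the result holds for all smooth shapes.

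The theorem is not a general consequence of having infinitely many unknowns. We show that when the misfit is integrated over all incident directions, a wrong ball can be a strict local minimiser for exact data.

Earlier work on shape Hessians in inverse problems mostly concerns compactness. Afraites, Dambrine, Eppler and Kateb [2] prove compactness at a solution of an electrostatic problem. Bui-Thanh and Ghattas [8] show for acoustic scattering that the Gauß–Newton part is compact while the full Hessian is not. Bounds on the second derivative are used in [9] to analyse a gradient scheme. False minima have been excluded for an inverse Sturm–Liouville problem by Röhrl [17], and for a radial Calderón problem with two unknowns by Alberti, Petit and Poon [3]. We know of no earlier result of this kind for far field data and an infinite dimensional class of obstacles.

The proof follows the Hessian along oscillating variations down to the fourth order below its nominal one. What remains is the operator $-d^2/ds^2-\kappa^2/4-k^2$ on the wave fronts in $\partial D$, where $\kappa$ is their curvature, and this operator cannot be non-negative on a closed curve. We borrow the completion of squares from Bogomolny [6] and the geometry of complex eikonals from the theory of semi-conformal maps [5]. The potential $\kappa^2/4$ is familiar from the conformal geometry of curves [4].

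Section 2 contains the main theorem, and section 3 discusses exceptional obstacles. In section 4 we draw consequences for a second degree iteration and for Tikhonov regularisation. These concern accumulation points, and boundedness of the iterates is not proved. Section 5 gives the example with all incident directions, and section 6 collects variations and open points. The asymptotic analysis is carried out in the appendix.

## 2 Stationary points of the misfit

An *obstacle* is a bounded open set $D\subset\mathbb R^3$ with connected exterior $\Omega=\mathbb R^3\setminus\overline D$ and boundary $\Gamma$ of class $C^{20}$. We make no attempt to economise on derivatives. The unit normal $\nu$ points into $\Omega$.

Fix $k>0$ and $d\in S^2$. The total field $u=e^{ikx\cdot d}+u^s$ solves $\Delta u+k^2u=0$ in $\Omega$ and vanishes on $\Gamma$. The scattered field $u^s$ is radiating, and its far field pattern is $F(D)=u_\infty$. We put

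$$f=\partial u/\partial\nu\in C^{18}(\Gamma),$$

and write $f(\cdot\,;d)$ when the direction matters. By Green's formula (see [10]), the radiating solution $v$ with boundary values $b$ has the far field pattern

$$v_\infty(\hat x)=\frac1{4\pi}\int_\Gamma b\,f(\cdot\,;-\hat x)\,ds. \tag{2.1}$$

We set $Nb=-\partial v/\partial\nu$. The operator $N$ is symmetric with respect to the bilinear pairing on $\Gamma$.

The norm in (1.1) is that of $Y=L^2(\mu)$, where $\mu$ is any finite positive Borel measure on $S^2$ with $\mu(\{d\})=0$. The data $g\in Y$ are arbitrary. With the residual $\rho=F(D)-g$, let $w$ be the total field for the incident wave

$$w^i(x)=-\frac1{4\pi}\int_{S^2}\overline{\rho(\hat x)}\,e^{-ikx\cdot\hat x}\,d\mu(\hat x),$$

and put $q=\partial w/\partial\nu$. Then (2.1) gives $(v_\infty,\rho)_Y=-\int_\Gamma bq\,ds$.

The map $F$ has derivatives of all orders with respect to $C^2$ variations of the boundary [16]. For the variation $h\nu$ with $h$ real, the first and second domain derivatives are the radiating solutions with

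$$u'=-hf,\qquad u''=-2h\,N(hf)+(\operatorname{div}\nu)\,h^2f\qquad\text{on }\Gamma .$$

This is the three-dimensional form of [13, Theorem 6.1], and it follows by differentiating the boundary condition twice. Hence $J'h=\int_\Gamma h\operatorname{Re}(fq)\,ds$, and $D$ is *stationary* if and only if

$$\operatorname{Re}(fq)=0\quad\text{on }\Gamma. \tag{2.2}$$

In that case the Hessian is

$$\mathcal H(h)=\|u'_\infty\|^2+2Q(h),\qquad Q(h)=\operatorname{Re}\int_\Gamma hq\,N(hf)\,ds. \tag{2.3}$$

For a smooth vector field $V$, the surface $(I+\varepsilon V)\Gamma$ is a normal graph of height $\varepsilon V\cdot\nu+O(\varepsilon^2)$. At a stationary point the second derivative of $J((I+\varepsilon V)D)$ is therefore $\mathcal H(V\cdot\nu)$.

The *index* of $D$ is the supremum of the dimensions of subspaces of $C^1(\Gamma;\mathbb R)$ on which $\mathcal H$ is negative definite. By continuity, any dense subspace of $C^1$ gives the same index.

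Where $f\ne0$ we write $f=|f|e^{i\varphi}$, with $\varphi$ defined locally. There (2.2) says that

$$q=i\,m\,\overline f\quad\text{with a real function } m. \tag{2.4}$$

**Definition 2.1** A zero $z$ of $f$ is *singular* if it is not isolated or if $df(z)=0$. A *front* is a connected component of a level set of $f/|f|:\{f\neq0\}\to S^1$ at a regular value. The obstacle is *exceptional* if the fronts that have length at most $\pi/k$ and join two different singular zeros have dense union in $\Gamma$.

This property depends only on $D$, $k$ and $d$.

**Theorem 2.2** *Let $D$ be a stationary point of $J$ which is not exceptional. Then either $F(D)=g$ or $D$ has infinite index. In particular, every non-exceptional local minimiser of $J$ solves $F(D)=g$.*

The proof rests on three lemmas. The first is the only place where the form of the incident wave is used.

**Lemma 2.3** *If $D$ is stationary and $\rho\neq0$, then the open set $G=\{f\ne0,\ d\varphi\ne0,\ dm\ne0\}$ is dense in $\Gamma$.*

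**Proof:** A solution in $\Omega$ is determined by its Cauchy data on an open part of $\Gamma$. Thus $\{f\ne0\}$ is dense. If $\varphi$ is constant on an open set, then $\overline u=cu$ in $\Omega$ for a constant $c$. If $m$ is constant on an open set, then $w=im\overline u$ in $\Omega$.

Each of $u$, $\overline u$ and $w$ is the sum of a radiating solution and a function $\int e^{-ikx\cdot\hat x}d\sigma(\hat x)$ with a finite complex measure $\sigma$ on $S^2$. This measure is unique, because entire radiating solutions vanish. For $u$ it is $\delta_{-d}$, and for $w$ it is $-\overline\rho\mu/4\pi$. To find it for $\overline u$, conjugate the formula

$$u(x)=e^{ikx\cdot d}-\int_\Gamma\frac{e^{ik|x-y|}}{4\pi|x-y|}f(y)\,ds(y),$$

and recall that $\sin(k|x|)/(k|x|)$ is the mean of the plane waves over $S^2$. The measure for $\overline u$ is therefore $\delta_d$ plus a measure with continuous density.

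Comparing masses at $d$ excludes $\overline u=cu$. It also shows that $w=im\overline u$ forces $m=0$, and hence $\rho=0$. $\square$

The second lemma describes $Q$ on oscillating functions. It is proved in the appendix.

**Lemma 2.4** *Let $D$ be stationary and let $O\subset\{f\ne0\}$ be open and simply connected. Let $\eta\in C^{18}(O)$ be real with $\lambda=|\nabla\eta|>0$. Let $T=\lambda^{-1}\nabla\eta\times\nu$ be the unit tangent of the level curves of $\eta$, acting also as a derivative, and let $\kappa$ be their curvature vector in $\mathbb R^3$.*

*There are real functions $\omega,W\in C^1(O)$ with $W\ge k^2+|\kappa|^2/4$ such that the following holds as $\tau\to\infty$, for every complex $b\in C^{18}_c(O)$ and*

$$h_\tau=2\operatorname{Re}(be^{i\tau\eta})/|f| .$$

*a) We have*

$$Q(h_\tau)=-\frac1\tau\int_\Gamma(Tm)(T\varphi)\,|b|^2\,\frac{ds}\lambda+\mathcal O(\tau^{-2}).$$

*b) If $\eta=\varphi$ and $m=M(\varphi)$ in $O$, then*

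$$Q(h_\tau)=-\frac1{\tau^3}\int_\Gamma M'(\varphi)\big(|Pb|^2-W|b|^2\big)\frac{ds}\lambda+\mathcal O(\tau^{-4}),$$

*where $Pb=Tb-(T\lambda/\lambda)\,b+\tfrac i2\omega b$.*

**Lemma 2.5** *Let $\gamma$ be a $C^2$ curve in $\mathbb R^3$, parametrised by arc length on an open interval $I$, and let $\kappa=\gamma''$. Suppose that*

$$\int_I\big(k^2+\tfrac14|\kappa|^2\big)\chi^2\le\int_I(\chi')^2\qquad\text{for all real }\chi\in C^1_c(I). \tag{2.5}$$

*Then $\gamma$ has length at most $\pi/k$, and its two end points are different.*

**Proof:** The length bound follows from the first Dirichlet eigenvalue of an interval. So the end points exist, and by Fatou's lemma (2.5) extends to $\chi\in H^1_0(I)$.

Suppose both end points equal $z$. Put $y=\gamma-z$ and $\chi=|y|\in H^1_0(I)$. The component of $y$ orthogonal to $\gamma'$ has length $\chi\sqrt{1-(\chi')^2}$, and $\kappa\perp\gamma'$. Hence, almost everywhere,

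$$(y\cdot\gamma')'=1+y\cdot\kappa\ \ge\ 1-|\kappa|\chi\sqrt{1-(\chi')^2}\ \ge\ (\chi')^2-\tfrac14|\kappa|^2\chi^2 .$$

Since $y\cdot\gamma'$ tends to zero at both ends, we obtain $\int(\chi')^2\le\frac14\int|\kappa|^2\chi^2<\infty$. This contradicts (2.5), because $k>0$. $\square$

**Proof of Theorem 2.2.** Assume that $\rho\ne0$ and that the index $n$ is finite. We show in four steps that $D$ is exceptional.

*Step 1: a lower bound for $Q$.* Choose $v_1,\dots,v_n\in C^4(\Gamma)$ with $\mathcal H(v_i,v_j)=-\delta_{ij}$ for the associated bilinear form. The form is non-negative on their $\mathcal H$-orthogonal complement, so

$$\mathcal H(h)\ge-\sum_j\mathcal H(h,v_j)^2 .$$

By (2.1), (2.3), the symmetry of $N$ and elliptic regularity, $\mathcal H(h,v_j)$ is the integral of $h$ against a $C^2$ function. So is $u'_\infty(\hat x)$, uniformly in $\hat x$. For $h=h_\tau$, two integrations by parts show that these quantities are $\mathcal O(\tau^{-2})$. Therefore

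$$Q(h_\tau)\ge-C\tau^{-4} \tag{2.6}$$

for each family $h_\tau$ in Lemma 2.4.

*Step 2: $m$ is a function of the phase.* The direction $T$ at a given point can be prescribed by the choice of $\eta$, and $b$ can be concentrated near that point. By (2.6) and Lemma 2.4 a), we have $(Tm)(T\varphi)\le0$ for all tangent vectors $T$ on $\{f\ne0\}$.

A product of two independent linear forms takes both signs. Hence $dm=-c\,d\varphi$ with $c\ge0$ wherever $d\varphi\ne0$. Locally this means $m=M(\varphi)$ and $c=-M'(\varphi)$. Thus $m$ and $c$ are constant along each front, and $c>0$ on every front that meets $G$.

*Step 3: fronts are short arcs.* Take a front that meets $G$, and a compact arc in it. The arc has a neighbourhood $O$ with coordinates $(\varphi,\ell)$, where $T=\partial_\ell$. The surface element is $\lambda^{-1}d\varphi\,d\ell$. By (2.6) and Lemma 2.4 b),

$$\int_O c\,\big(|Pb|^2-W|b|^2\big)\frac{ds}\lambda\ge0 ,$$

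and by approximation this holds for all $b\in C^1_c(O)$. Insert $b=\zeta(\varphi)\chi(\ell)\lambda e^{i\beta}$ with real $\zeta,\chi$ and $\partial_\ell\beta=-\omega/2$. Then $Pb=\zeta\chi'\lambda e^{i\beta}$, so

$$\int c(\varphi)\zeta(\varphi)^2\int\big((\chi')^2-W\chi^2\big)\,d\ell\,d\varphi\ge0 .$$

Concentrating $\zeta$ at the level of the front gives (2.5) for every $\chi$ supported in the arc.

The front cannot be a closed curve, since Lemma 2.5 would apply to it with one point removed. It is therefore an open arc of length at most $\pi/k$ with two different end points. A front is a closed subset of $\{f\ne0\}$ and has no boundary, so these end points are zeros of $f$.

*Step 4: the end points are singular.* Let $z$ be a non-singular zero. Replacing $(f,q)$ by $(e^{i\alpha}f,e^{-i\alpha}q)$ leaves $m$ unchanged, so we may assume $d\operatorname{Re}f(z)\ne0$. By (2.4), $\operatorname{Im}q=m\operatorname{Re}f$ in a punctured neighbourhood of $z$. Thus $\operatorname{Im}q$ vanishes on the regular curve $\{\operatorname{Re}f=0\}$, and $m=\operatorname{Im}q/\operatorname{Re}f$ extends continuously to $z$. Non-singular zeros are isolated, so the set $Z$ of these limiting values of $m$ is countable.

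Every non-empty open subset of $G$ contains a coordinate patch on which $m=M(\varphi)$ with $M'<0$. By Sard's theorem the patch meets a front on which the value of $m$ is not in $Z$. Both end points of this front are singular zeros. By Lemma 2.3 such fronts are dense in $\Gamma$, so $D$ is exceptional. $\square$

## 3 Exceptional obstacles

We denote the spherical Bessel functions by $j_n$ and the spherical Hankel functions of the first kind by $\mathsf h_n$. We shall use the bounds

$$(2n-1)!!\le z^{n+1}|\mathsf h_n(z)|\le\sqrt2\,(2n-1)!!\,,\qquad 0<z\le1, \tag{3.1}$$

with $(-1)!!=1$. They follow from the formula [15, §10.49]

$$|\mathsf h_n(z)|^2=\sum_{l=0}^n c_l\,z^{-2l-2},\qquad c_l=\frac{(2l)!\,(n+l)!}{4^l\,(l!)^2\,(n-l)!},$$

in which $c_n=((2n-1)!!)^2$ and $c_{l-1}\le c_l/n$.

**Theorem 3.1** *An obstacle $D$ is not exceptional in any of the following cases.*

*a) $f$ has at most one singular zero, or some point of $\Gamma$ has distance greater than $\pi/(2k)$ from the set of singular zeros.*

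*b) $D$ is contained in a ball of radius $1/(3k)$.*

*c) $D$ is invariant under rotations about an axis parallel to $d$.*

*d) $D$ is convex, $\Gamma$ is $C^\infty$ with positive Gauß curvature, and $k\ge k_0(D,d)$.*

*Moreover, for every $k$ and $d$ the non-exceptional obstacles contain a set which is open and dense in the $C^{20}$ topology.*

**Proof:** Case a) is immediate from the definition. In case c) all fronts are circles. In case d) the Kirchhoff approximation holds [14]: as $k\to\infty$, the quotient $f/(2ik\,\nu\cdot d\,e^{ikx\cdot d})$ tends to $1$ uniformly on compact subsets of $\{\nu\cdot d<0\}$. So a) applies for large $k$.

In case b) we show that $f$ has no zeros. After translation and scaling, $k=1/3$ and $D$ lies in the unit ball. Let $M_r=\max_{|x|=r}|u^s|$. Expansion in spherical harmonics, the Cauchy–Schwarz inequality and (3.1) give

$$M_3^2\le M_1^2\sum_{n\ge0}(2n+1)\frac{|\mathsf h_n(1)|^2}{|\mathsf h_n(1/3)|^2}\le M_1^2\Big(\frac19+2\sum_{n\ge1}\frac{2n+1}{9^{n+1}}\Big)=\frac{29}{144}M_1^2 .$$

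Hence $M_3\le M_1/2$.

On $|x|\le3$ the function $p=j_0(k|x|)$ decreases radially from $1$ to $\sin1$. For any solution $v$ of the Helmholtz equation we have $\operatorname{div}(p^2\nabla(v/p))=0$, so $v/p$ obeys the maximum principle in $\Omega\cap\{|x|<3\}$. Since $|u^s|=1$ on $\Gamma$, this yields

$$M_1\le\max\{1,\ M_3/\sin1\}\le\max\{1,\ 0.6\,M_1\}.$$

Thus $M_1\le1$, and $\operatorname{Re}u\ge\cos1-\frac12>0$ on $|x|=3$. The maximum principle and Hopf's lemma, applied to $\operatorname{Re}u/p$, give $\operatorname{Re}f>0$.

For the last assertion, consider the obstacles for which $0$ is a regular value of $f:\Gamma\to\mathbb C$. They have no singular zeros. They form an open set, because $f$ depends continuously in $C^1$ on the boundary. To prove density we may start from a $C^\infty$ boundary.

Let $f(z)=0$. If $h$ vanishes near $z$, the derivative of $f(z)$ under the variation $h\nu$ is $N(hf)(z)$. We claim that these derivatives span $\mathbb C$ over $\mathbb R$. Otherwise there is a constant $c\neq0$ such that the kernel of $N$ satisfies

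$$\operatorname{Re}\big(N(z,y)\,cf(y)\big)=0\qquad\text{for all }y\ne z. \tag{3.2}$$

The operator $N$ is a classical pseudodifferential operator with principal symbol $|\xi|$ [19, Chapter 9]. So $\operatorname{Re}N(z,y)=-(1+o(1))/(2\pi|y-z|^3)$ as $y\to z$. The flux identity $\operatorname{Im}\int_\Gamma\overline b\,Nb\,ds=-k\|v_\infty\|^2_{L^2(S^2)}$ and (2.1) show that $\operatorname{Im}N(z,y)$ is smooth, with

$$\operatorname{Im}N(z,z)=-\frac k{16\pi^2}\int_{S^2}|f(z;\hat x)|^2\,ds(\hat x).$$

This is non-zero, by Rellich's lemma for the radiating solution with boundary value $\delta_z$. In geodesic normal coordinates centred at $z$, (3.2) therefore gives

$$\operatorname{Re}(cf(y))=(C+o(1))\,|y|^3\operatorname{Im}(cf(y)),\qquad C\ne0. \tag{3.3}$$

The function $f$ does not vanish to infinite order at $z$. If it did, then by the differential equation so would $u$, and so would the harmonic function $u(x)e^{kx_4}$ on $\Omega\times\mathbb R$. But a harmonic function which is zero on an open part of a smooth boundary, and vanishes to infinite order at a point of that part, is identically zero [1].

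By (3.3), $\operatorname{Im}(cf)$ thus has a first non-zero homogeneous Taylor polynomial $p_0$, and $C|y|^3p_0(y)$ is the first one of $\operatorname{Re}(cf)$. This is impossible, since $\sqrt{y_1^2+y_2^2}$ is not a rational function. The claim follows.

By compactness there is now a finite dimensional family of variations such that $f$, as a function of the parameters and the point together, has $0$ as a regular value for small parameters. By the parametric transversality theorem, $0$ is a regular value of $f$ for almost all small parameters. $\square$

## 4 A second degree method

We turn to starlike obstacles with boundary $\{r(\hat x)\hat x:\hat x\in S^2\}$. Let $X$ be the real space $H^s(S^2)$ with $s\ge22$, and let $U=\{r\in X:r>0\}$. Weak convergence in $X$ implies convergence in $C^{20}$. The normal components of radial variations are dense in $C^1(\Gamma)$. So by Theorem 2.2, for every non-exceptional $r\in U$,

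$$J'[r]=0\ \text{ and }\ J''[r]\ge0\quad\Longrightarrow\quad F(r)=g. \tag{4.1}$$

To profit from (4.1), an iteration has to detect negative curvature of $J$. We use a standard trust region scheme [12] with the full Hessian (1.2). Given $r_n\in U$, put

$$p_n(h)=J'[r_n]h+\tfrac12J''[r_n](h,h),\qquad \sigma_n(R)=-\inf_{\|h\|\le R}p_n(h).$$

If $\sigma_n(1)=0$, let $r_{n+1}=r_n$. Otherwise, for $R=1,\frac12,\frac14,\dots$ choose $h$ with $\|h\|\le R$ and $p_n(h)\le-\frac12\sigma_n(R)$. Accept $r_{n+1}=r_n+h$ as soon as

$$r_n+h\in U\quad\text{and}\quad J(r_n+h)\le J(r_n)-\tfrac14\sigma_n(R).$$

**Theorem 4.1** *The iteration is well defined for all $g\in Y$ and $r_0\in U$.*

*a) If a subsequence converges weakly to a non-exceptional $r_*\in U$, then $F(r_*)=g$ and $J(r_n)\to0$.*

*b) Let $g=F(r^\dagger)$, and let the support of $\mu$ contain an open set. Suppose that $r^\dagger$ and all iterates lie in*

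$$\mathcal K=\{r:\ \|r\|_X\le C_1,\ c_1\le r\le1/(3k)\}$$

*for some $c_1,C_1>0$. Then $r_n\to r^\dagger$ in $C^{20}$.*

**Proof:** Each point of $U$ has a $C^2$ neighbourhood and constants $R_0\le1$ and $C$ with the following property. For $r_n$ in the neighbourhood and $\|h\|\le R_0$, we have $r_n+h\in U$ and

$$|J(r_n+h)-J(r_n)-p_n(h)|\le C\|h\|^3 .$$

If $J'[r_n]h\le0$ and $R\le1$, then $p_n(Rh)\le R^2p_n(h)$. Hence $\sigma_n(R)\ge R^2\sigma_n(1)$, and every radius $R\le\min\{R_0,\sigma_n(1)/(4C)\}$ is accepted. So the step is well defined, and

$$J(r_n)-J(r_{n+1})\ge\frac{\sigma_n(1)}{16}\min\Big\{R_0,\frac{\sigma_n(1)}{4C}\Big\}^2 .$$

The left hand side tends to zero, and in a) the constants are uniform along the subsequence. Thus $\sigma_n(1)\to0$ along it. In the limit $J'[r_*]=0$ and $J''[r_*]\ge0$, and (4.1) gives $F(r_*)=g$. Since $J(r_n)$ decreases, it tends to zero.

In b), every subsequence has a weak accumulation point $r_*\in\mathcal K$, which is non-exceptional by Theorem 3.1 b). By a) and analyticity, $r_*$ and $r^\dagger$ have the same far field pattern on $S^2$. One far field pattern determines a sound-soft obstacle within a ball of radius less than $\pi/k$ [11]. Hence $r_*=r^\dagger$. $\square$

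Part a) also applies to noisy data. For such data, either the iterates leave $\mathcal K$ or the discrepancy principle stops them after finitely many steps.

The usual convergence theorem for nonlinear Tikhonov regularisation requires global minimisers. For bounded sequences we can replace them by local ones.

**Theorem 4.2** *Let $g_j\to g$ in $Y$ and $0\le\alpha_j\to0$. Let $X_1\subseteq X_2\subseteq\dots$ be closed subspaces of $X$ with dense union, and let $r_j$ be any local minimiser of*

$$\tfrac12\|F(r)-g_j\|^2+\alpha_j\|r-r_0\|_X^2\quad\text{on }U\cap X_j .$$

*Then every non-exceptional weak accumulation point $r_*\in U$ of $(r_j)$ solves $F(r_*)=g$.*

**Proof:** Fix $h\in\bigcup X_j$. Along the subsequence, the first and second order necessary conditions in the direction $h$ pass to the limit. The penalty terms disappear, because the subsequence is bounded. By density, $J'[r_*]=0$ and $J''[r_*]\ge0$, and (4.1) applies. $\square$

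So consider local minimisers of discretised or regularised problems whose residuals stay away from zero under refinement. They must become unbounded, degenerate, or approach an exceptional obstacle.

## 5 A problem with all incident directions

Now let the data be given for all directions, and consider

$$J_{\rm all}(r)=\tfrac12\int_{S^2}\int_{S^2}|u_\infty(\hat x;d)-g(\hat x;d)|^2\,ds(\hat x)\,ds(d).$$

**Theorem 5.1** *For every sufficiently small $k>0$ there is a radius $R$, with $kR=\pi+k+\mathcal O(k^2)$, such that the following holds. If $g$ is the exact far field of the ball of radius $R$ about the origin, then the unit ball is a strict local minimiser of $J_{\rm all}$ in $H^{13}(S^2)$, and its residual is not zero.*

For the same data and full aperture, Theorems 2.2 and 3.1 show that the unit ball is not a local minimiser for any single incident direction.

**Proof:** Let $P_n$ be the Legendre polynomials and let $s_n=j_n/\mathsf h_n$, so that $|s_n|\le1$. For the unit ball, separation of variables [10] gives

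$$u_\infty(\hat x;d)=\frac ik\sum_n(2n+1)s_n(k)P_n(\hat x\cdot d),\qquad f(x;d)=-\frac ik\sum_n\frac{i^n(2n+1)}{\mathsf h_n(k)}P_n(x\cdot d).$$

Let $q(\cdot\,;d)$ be defined as in section 2, with $\mu$ the surface measure. The addition theorem yields

$$\int_{S^2}q(x;d)f(y;d)\,ds(d)=\frac{4\pi}{k^3}\sum_n\gamma_nP_n(x\cdot y),\qquad \gamma_n=-i(2n+1)\frac{\overline{s_n(k)-s_n(kR)}}{\mathsf h_n(k)^2}.$$

The unit ball is thus stationary if and only if $\sum_n\operatorname{Re}\gamma_n=0$.

Write $kR=\pi+k+\varepsilon$. From $s_0(z)=(1-e^{-2iz})/2$ we get $\gamma_0=\frac i2k^2(e^{2i\varepsilon}-1)$, so $\operatorname{Re}\gamma_0=-\frac12k^2\sin2\varepsilon$. By (3.1), $|\gamma_n|\le6k^{2n+2}$ for $n\ge1$. The intermediate value theorem gives $\varepsilon=\mathcal O(k^2)$ for which the ball is stationary, and then $\gamma_0=\mathcal O(k^4)$. Since $s_1(\pi)=\pi/(\pi+i)$, $s_1(k)\to0$ and $k^4\mathsf h_1(k)^2\to-1$, we have

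$$k^{-4}\operatorname{Re}\gamma_1\to\frac{3\pi}{\pi^2+1}>0\qquad(k\to0). \tag{5.1}$$

In particular the residual is not zero.

For an operator $B$ on $S^2$ put $\mathcal MB=\sum_{j=1}^3x_jBx_j$. This multiplies the kernel of $B$ by $x\cdot y$. Integrate the second derivative over $d$. The term containing $\operatorname{div}\nu$ cancels by stationarity, and the Gauß–Newton term is non-negative. Hence

$$J_{\rm all}''[1](h,h)\ge\frac{8\pi}{k^3}\operatorname{Re}\sum_n\gamma_n\big\langle(P_n(\mathcal M)N)h,h\big\rangle. \tag{5.2}$$

On spherical harmonics of degree $l\geq 1$, $N$ has the eigenvalue $l+1-k\mathsf h_{l-1}(k)/\mathsf h_l(k)$, and on constants it has the eigenvalue $1-ik$. Thus $N=N_0+E$, where $N_0$ has the eigenvalues $l+1$. By (3.1), $E$ has norm $\mathcal O(k)$ in $\mathcal L=\mathcal L(H^{-1/2},H^{1/2})$. By the Legendre recurrence, $S=(\mathcal M-1)N_0$ has the eigenvalues

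$$\frac{l^2+(l+1)(l+2)}{2l+1}-(l+1)=\frac1{2l+1}.$$

Write $P_n(t)=1+(t-1)\tilde P_n(t)$, so that $\tilde P_0=0$ and $\tilde P_1=1$. Then

$$P_n(\mathcal M)N=N_0+\tilde P_n(\mathcal M)S+P_n(\mathcal M)E .$$

The terms with $N_0$ cancel in (5.2), because $\sum\operatorname{Re}\gamma_n=0$. The map $\mathcal M$ is bounded on $\mathcal L$, so $P_n(\mathcal M)$ and $\tilde P_n(\mathcal M)$ have norms at most $C^n$. The real part of the sum in (5.2) is therefore

$$\operatorname{Re}\gamma_1\,\langle Sh,h\rangle+\mathcal O(k^5)\|h\|^2_{H^{-1/2}} .$$

By (5.1), for small $k$ there is $c>0$ with $J_{\rm all}''[1](h,h)\ge2c\|h\|^2_{H^{-1/2}}$.

Finally, $H^4(S^2)\subset C^2$, so the Taylor remainder is at most $C\|h\|^3_{H^4}$. Interpolation gives $\|h\|^3_{H^4}\le\|h\|^2_{H^{-1/2}}\|h\|_{H^{13}}$. Hence

$$J_{\rm all}(1+h)-J_{\rm all}(1)\ge\big(c-C\|h\|_{H^{13}}\big)\|h\|^2_{H^{-1/2}}.\qquad\square$$

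## 6 Some variations and open points

The quadratic form of the misfit plays little role. Consider phaseless data, with $J=\frac12\||u_\infty|^2-g\|^2$, real $g$, and $\mu$ the surface measure on an open aperture. Then $\rho$ is replaced by $2(|u_\infty|^2-g)u_\infty$, and the first term of (2.3) by a bounded quadratic form in $u'_\infty\in C(S^2)$. The proof of Theorem 2.2 is unchanged. Since $u_\infty$ is analytic and not identically zero, a non-exceptional stationary point of finite index satisfies $|u_\infty|^2=g$.

The mechanism can be seen in a simple example. On the unit sphere take $f=1+ix_3$ and $q=-ix_3\overline f$. These are the normal derivatives of the total fields for two Herglotz waves, and they satisfy (2.2). Replace $N$ by its low frequency limit $N_0$. For a normalised real spherical harmonic $h$ of degree $l\ge1$ and order $p$, the recurrence for $x_3h$ gives

$$Q(h)=\Big(p^2-\frac14\Big)\Big(\frac1{4l^2-1}-\frac1{4(l+1)^2-1}\Big).$$

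This is negative only for $p=0$, and then it is of size $l^{-3}$. The numbers $p^2-\frac14$ are the eigenvalues of $-d^2/ds^2-\kappa^2/4$ on the unit circle. The example also shows that the negative curvature can be weak, and we make no claim about the speed of the iteration.

For a plane wave we do not know whether exceptional obstacles exist, or whether one of them can be a false minimum. Nor have we decided whether stationary points with non-zero residual occur for a plane wave. Theorem 2.2 says that the non-exceptional ones, if any, are saddles. The proof does not apply in two dimensions, where the fronts are points.

## Appendix: Proof of Lemma 2.4

We construct approximate solutions near $\Gamma$, express $Q$ through their energy, and evaluate the energy by completing squares. We work in normal coordinates $x+t\nu(x)$, with $x$ in a relatively compact neighbourhood of $\operatorname{supp}b$ in $O$, and with $0\le t\le t_0$ small. Products of complex vectors are bilinear, and vector fields also act as derivatives.

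**The phase.** Choose $\Phi=\eta+i\lambda t+\Phi_2t^2+\Phi_3t^3$ such that

$$\nabla\Phi\cdot\nabla\Phi=\mathcal O(t^3).$$

This is possible because the coefficient of $t^j$, for $j=1,2$, is $2i\lambda(j+1)\Phi_{j+1}$ plus terms already known. Write $\Phi=\xi+i\psi$, so that $\psi=\lambda t+\mathcal O(t^2)$. Define a right-handed orthonormal frame $(e_1,e_2,T)$ and a complex field $L$ by

$$e_1=\frac{\nabla\xi}{|\nabla\xi|},\qquad T=\frac{\nabla\xi\times\nabla\psi}{|\nabla\xi\times\nabla\psi|},\qquad e_2=T\times e_1,\qquad L=e_1+ie_2 .$$

On $\Gamma$ we have $e_2=\nu$, and $T$ is the field of the lemma. Moreover

$$T\Phi=0,\qquad\nabla\Phi=|\nabla\xi|L+\mathcal O(t^3),\qquad L\Phi=\mathcal O(t^3). \tag{A.1}$$

Put $\kappa=(T\cdot\nabla)T$, $\theta=\operatorname{div}T$ and $\omega=T\cdot\operatorname{curl}T$. Define the operators

$$A=L-\tfrac12\,\kappa\cdot L,\qquad P=T+\tfrac12(\theta+i\omega).$$

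The field $\nabla\xi\times\nabla\psi$ is divergence free and has length $\lambda^2$ on $\Gamma$. Hence $\theta=-2T\lambda/\lambda$ there, and $P$ restricts to the operator of the lemma.

In terms of the Hessian, $\Delta\Phi=\nabla^2\Phi(L,\overline L)+\nabla^2\Phi(T,T)$. The first term vanishes on $\Gamma$, because $\nabla(\nabla\Phi\cdot\nabla\Phi)=0$ there. The second equals $-\kappa\cdot\nabla\Phi$, because $T\Phi=0$. So the transport operator satisfies

$$\mathcal Ta:=2\nabla\Phi\cdot\nabla a+a\,\Delta\Phi=2\lambda\,Aa\quad\text{on }\Gamma. \tag{A.2}$$

**An energy identity.** For a complex function $v$ let $\mathbf j=\operatorname{Im}(\overline v\nabla v)$. Direct expansion gives

$$
\begin{aligned}
|\nabla v|^2&=|Lv|^2+|Tv|^2+T\cdot\operatorname{curl}\mathbf j,\\
|Av|^2&=|Lv|^2+\mathbf j\cdot(T\times\kappa)-\tfrac12\kappa\cdot\nabla|v|^2+\tfrac14|\kappa|^2|v|^2,\\
|Pv|^2&=|Tv|^2+\omega\,\mathbf j\cdot T+\tfrac12\theta\,T|v|^2+\tfrac14(\theta^2+\omega^2)|v|^2 .
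\end{aligned}
$$

We also have $T\cdot\operatorname{curl}\mathbf j=\operatorname{div}(\mathbf j\times T)+\mathbf j\cdot\operatorname{curl}T$ and $\operatorname{curl}T=\omega T+T\times\kappa$. Subtraction yields

$$|\nabla v|^2-k^2|v|^2=|Av|^2+|Pv|^2-W|v|^2+\operatorname{div}\Big(\mathbf j\times T+\tfrac12|v|^2(\kappa-\theta T)\Big), \tag{A.3}$$

where

$$W=k^2+\tfrac14\big(|\kappa|^2+\theta^2+\omega^2\big)+\tfrac12\operatorname{div}(\kappa-\theta T).$$

Let $S_{ab}=e_a\cdot(e_b\cdot\nabla)T$ for $a,b=1,2$. Then $\theta=\operatorname{tr}S$ and $\omega^2=(S_{21}-S_{12})^2$. Since all derivatives of $T$ are orthogonal to $T$,

$$\operatorname{div}(\kappa-\theta T)=\operatorname{tr}\big((\nabla T)^2\big)-\theta^2=-2\det S .$$

Therefore

$$W=k^2+\tfrac14|\kappa|^2+\tfrac14(S_{11}-S_{22})^2+\tfrac14(S_{12}+S_{21})^2\ \ge\ k^2+\tfrac14|\kappa|^2 .$$

For functions with compact support in our coordinate neighbourhood, up to $\Gamma$, set

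$$
\begin{aligned}
\mathcal E(v,\tilde v)&=\int_\Omega\big(\nabla v\cdot\nabla\overline{\tilde v}-k^2v\overline{\tilde v}\big)\,dx,\\
I(v,\tilde v)&=\int_\Omega\big(Av\,\overline{A\tilde v}+Pv\,\overline{P\tilde v}-Wv\overline{\tilde v}\big)\,dx .
\end{aligned}
$$

Integrating and polarising (A.3) gives

$$\mathcal E(v,\tilde v)=I(v,\tilde v)+\int_\Gamma\Big(\frac1{2i}\big(\overline{\tilde v}\,e_1v-v\,e_1\overline{\tilde v}\big)-\frac12(\kappa\cdot\nu)\,v\overline{\tilde v}\Big)ds .$$

In particular, if $\tilde v=mv$ on $\Gamma$, then

$$\operatorname{Im}\mathcal E(v,\tilde v)=\operatorname{Im}I(v,\tilde v)+\tfrac12\int_\Gamma|v|^2\,e_1m\,ds. \tag{A.4}$$

**Approximate solutions.** We call $v=ae^{i\tau\Phi}$ an *admissible extension* of a function $c$ on $\Gamma$ if two conditions hold. First, $a=a_0+a_1/\tau$ with fixed compactly supported $a_0,a_1\in C^6$, and $a=c$ on $\Gamma$. Second,

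$$|(\Delta+k^2)v|+|Av|\le C\tau^{-1}e^{-\tau\psi/2}. \tag{A.5}$$

Every $c\in C^{18}$ supported in $\operatorname{supp}b$ has such an extension. Indeed, the coefficient of $\partial_t$ in $\mathcal T$ is $2i\lambda\neq0$ on $\Gamma$. We can therefore find $a_0$ quadratic in $t$ and $a_1$ linear in $t$, with boundary values $c$ and $0$, such that

$$\mathcal Ta_0=\mathcal O(t^2),\qquad i\mathcal Ta_1+(\Delta+k^2)a_0=\mathcal O(t).$$

Here $\Phi\in C^{15}$, $a_0\in C^{12}$ and $a_1\in C^{10}$. After a cut-off in $t$, these relations together with (A.1) and (A.2) give

$$(\Delta+k^2)v=\mathcal O(\tau^2t^3+\tau t^2+t+\tau^{-1})e^{-\tau\psi},\qquad Av=\mathcal O(\tau t^3+t+\tau^{-1})e^{-\tau\psi}.$$

This proves (A.5).

For part b) we need a related family. Put

$$\tilde M(\xi+i\psi)=\sum_{j=0}^3M^{(j)}(\xi)\frac{(i\psi)^j}{j!},$$

so that $\partial_{\bar z}\tilde M=M^{(4)}(\xi)(i\psi)^3/12$. Let $\Theta(z)$ be one of the functions $e^{\pm iz}$ and $\tilde M(z)e^{\pm iz}$. Then

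$$\nabla(\Theta(\Phi))=\Theta_z\nabla\Phi+\mathcal O(t^3),\qquad\Delta(\Theta(\Phi))=\Theta_z\Delta\Phi+\mathcal O(t^2).$$

For the extension $v$ just constructed it follows that

$$
\begin{aligned}
(\Delta+k^2)(\Theta(\Phi)v)&=\Theta(\Phi)(\Delta+k^2)v+e^{i\tau\Phi}\big(\Theta_z\mathcal Ta+\mathcal O(\tau t^3+t^2)\big),\\
A(\Theta(\Phi)v)&=\Theta(\Phi)Av+\mathcal O(t^3)\,v .
\end{aligned}
$$

Hence $\Theta(\Phi)v$ is an admissible extension of $\Theta(\eta)c$.

**Reduction of $Q$ to the energy.** Let $v_\pm$ be admissible extensions of $c_\pm=be^{\pm i\varphi}$, and let $\tilde v_\pm$ be admissible extensions of $mc_\pm$. Put $V=v_++\overline{v_-}$ and $\tilde V=\tilde v_++\overline{\tilde v_-}$. On $\Gamma$ we have $V=h_\tau f$ and $\tilde V=mh_\tau f$. By (2.4),

$$Q(h_\tau)=-\operatorname{Im}\int_\Gamma\overline{\tilde V}\,N(V|_\Gamma)\,ds .$$

The radiating solution with boundary values $V|_\Gamma$ is $V+Z$, where $Z=0$ on $\Gamma$ and $(\Delta+k^2)Z=-(\Delta+k^2)V$. Green's formula gives

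$$\int_\Gamma\overline{\tilde V}\,N(V|_\Gamma)\,ds=\mathcal E(V,\tilde V)-\int_\Omega Z\,(\Delta+k^2)\overline{\tilde V}\,dx .$$

By (A.5), the functions $t(\Delta+k^2)V$ and $t(\Delta+k^2)\tilde V$ have $L^2$ norms $\mathcal O(\tau^{-5/2})$. By Hardy's inequality the source term for $Z$ is of this size in $H^{-1}$. The exterior Dirichlet problem is well posed, so $Z=\mathcal O(\tau^{-5/2})$ in $H^1$ near $\Gamma$. A second use of Hardy's inequality shows that the last integral is $\mathcal O(\tau^{-5})$.

Up to conjugation, each of the two mixed terms in $\mathcal E(V,\tilde V)$ is the integral of $e^{2i\tau\Phi}$ against an amplitude of size $\mathcal O(\tau^2)$ in $C^5$. The derivative of $\Phi$ along the surfaces $t=\text{const}$ does not vanish. Five integrations by parts along these surfaces, followed by integration in $t$, bound these terms by $\mathcal O(\tau^{-4})$.

The remaining terms are $\mathcal E(v_+,\tilde v_+)+\overline{\mathcal E(v_-,\tilde v_-)}$. Since $|c_+|=|c_-|$, the boundary integrals from (A.4) cancel. We arrive at

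$$Q(h_\tau)=-\operatorname{Im}I(v_+,\tilde v_+)+\operatorname{Im}I(v_-,\tilde v_-)+\mathcal O(\tau^{-4}). \tag{A.6}$$

**Proof of a).** By (A.5), the terms containing $A$ contribute $\mathcal O(\tau^{-3})$. Since $T\Phi=0$, we have $P(ae^{i\tau\Phi})=e^{i\tau\Phi}Pa$. Integration in $t$ gives

$$I(v_\pm,\tilde v_\pm)=\frac1{2\tau}\int_\Gamma\Big(Pc_\pm\,\overline{P(mc_\pm)}-Wm|b|^2\Big)\frac{ds}\lambda+\mathcal O(\tau^{-2}).$$

The imaginary part of the bracket is

$$(Tm)\operatorname{Im}(\overline{c_\pm}Pc_\pm)=(Tm)\big(\operatorname{Im}(\overline bPb)\pm|b|^2T\varphi\big).$$

Inserting this in (A.6) proves a).

**Proof of b).** Now $\eta=\varphi$. Let $v=ae^{i\tau\Phi}$ be the extension of $b$ constructed above, and choose

$$v_\pm=e^{\pm i\Phi}v,\qquad\tilde v_\pm=\tilde m\,v_\pm,\qquad\tilde m=\tilde M(\Phi).$$

We have $T\tilde m=0$, $L\tilde m=\mathcal O(t^3)$ and $\operatorname{Im}\tilde m=M'(\varphi)\lambda t+\mathcal O(t^2)$. Hence

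$$\operatorname{Im}\big(Av_\pm\overline{A\tilde v_\pm}\big)=-\operatorname{Im}\tilde m\,|Av_\pm|^2+\mathcal O(t^3)|v_\pm||Av_\pm|,$$

and by (A.5) the integral of this expression is $\mathcal O(\tau^{-4})$. Since $P\tilde v_\pm=\tilde mPv_\pm$, formula (A.6) becomes

$$Q(h_\tau)=\int_\Omega\operatorname{Im}\tilde m\,\big(e^{-2\psi}-e^{2\psi}\big)\big(|Pa|^2-W|a|^2\big)e^{-2\tau\psi}\,dx+\mathcal O(\tau^{-4}).$$

The factor in front of $e^{-2\tau\psi}$ equals

$$-4M'(\varphi)\lambda^2t^2\big(|Pb|^2-W|b|^2\big)+\mathcal O(t^3),$$

where the coefficient of $t^2$ is evaluated on $\Gamma$. Finally,

$$\int_0^\infty4\lambda^2t^2e^{-2\tau\lambda t}\,dt=\frac1{\lambda\tau^3},$$

which proves b). $\square$
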